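# One Spare Slot Tames Heavy Tails: Byzantine-Resilient Federated Learning without Clipping or Normalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Heavy-tailed gradient noise is thought to defeat standard Byzantine-resilient federated learning (FL), and existing guarantees add clipping and normalization. We show that the decisive quantity is the number $s$ of faults that the aggregation rule is set to tolerate beyond the $f$ that occur. Consider smooth non-convex objectives and $n$ clients that sample independently, with a bounded $h$-th noise moment, $h\in(1,2]$. Robust aggregation then raises the tail index from $h$ to $q=h(s+1)$, so one spare slot restores finite variance. With that slot, unmodified robust heavy ball with nearest neighbor mixing and the geometric median approaches the order-optimal heterogeneity floor at rate $O((f/(nT))^{(h-1)/(3h-2)}+T^{-1/2})$, provided $f\ge1$ and $(f+1)/n$ stays away from $1/2$. If the adversary may choose the corrupted messages anew in each round, this is minimax optimal among all protocols with server-chosen query points. We also determine the price of confidence. For fixed $n$ and the best constant step size and momentum, the method reaches a small root-mean-square gradient norm $\epsilon$ above the floor, with small failure probability $\omega$, in $\widetilde\Theta\big(\epsilon^{-(3h-2)/(h-1)}\max\{1,(\epsilon^{q-2}/\omega)^{1/(q-1)}\}\big)$ rounds. For $h<2$, it is therefore polynomially slower without the spare slot.**

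***Index Terms*—Federated learning, Byzantine resilience, heavy tails, robust aggregation, lower bounds**

## I. Introduction

In federated learning, a server trains a model from the updates of many clients, some of which may be faulty or hostile. The standard defense is robust distributed stochastic heavy ball (D-SHB). Each client keeps a momentum vector, and the server combines these vectors with a robust rule [2]–[4]. Its analysis assumes finite noise variance, an assumption that measurements on heterogeneous data call into question [5].

Tao et al. [1] report two experimental findings about this algorithm under heavy tails. Robust aggregation mitigates the sudden collapses seen with plain averaging, yet the final accuracy still suffers. They conclude that robust aggregation is insufficient, and they add clipping and normalization. For a Byzantine fraction $\delta$ and heterogeneity level $H$, they prove the high-probability bound

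$$\widetilde O\Big(\big((1/n+\sqrt\delta)/T\big)^{\frac{h-1}{3h-2}}+\sqrt\delta H\Big).\tag{1}$$

Their findings raise a more basic question: *how much protection from heavy tails does Byzantine resilience provide by itself?*

### A. Our Contributions

Suppose that the rule is set to tolerate $k$ faults and that at most $f\le k$ occur. We call $s=k-f$ the number of *spare slots*.

**1. Optimal Convergence from One Spare Slot:** The aggregation error has tail index at least $q=h(s+1)$. With nearest neighbor mixing, the geometric median, $1\le s\le f$ and $k/n$ bounded away from $1/2$, unmodified D-SHB has error

$$O\Big((\delta/T)^{\frac{h-1}{3h-2}}+T^{-1/2}+\sqrt\delta H\Big).$$

This holds in mean square and with probability $1-e^{-s}$ (Theorem 1). Compared with (1), the rate has $\delta$ in place of $\sqrt\delta$, has no logarithms, and needs no bound on the gradients. The heterogeneity may be heavy-tailed too.

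**2. A Minimax Lower Bound:** When the corrupted set may change between rounds, no protocol with server-chosen query points improves on this by more than a constant (Theorem 2). Clipping and normalization are among the protocols covered.

**3. The Price of Confidence:** For fixed $n$ and constant tuning, we determine this algorithm's round complexity up to logarithms, for every $s\ge0$ and every small failure probability $\omega$ (Theorems 3 and 4). In root-mean-square gradient norm, the optimal complexity persists down to $\omega\approx\epsilon^{q-2}$ and no further. At $s=0$, the exponent of $1/\epsilon$ rises from $\frac{3h-2}{h-1}$ to $\frac{2h}{h-1}$.

### B. Technical Challenges

The idea is to charge the $s$ noisiest honest momenta to the unused budget. Two obstacles arise. First, the usual robustness criterion measures an empirical variance, which gives the wrong dependence on $f$ when only one outlier can be removed. We use a finer criterion. Second, the momenta are dependent, because they share a trajectory that the adversary steers. We control their simultaneous excursions with a product of supermartingales.

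### C. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ for minimum and $\vee$ for maximum. For a finite family $v=(v_i)$ of vectors, $\|v\|_p=(\sum_i\|v_i\|^p)^{1/p}$. Its restriction to $S$ is $v_S$, with average $\bar v_S$. We put $h'=h/(h-1)$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Related Work

**Byzantine Resilience in Federated Learning:** Local momentum [4], bucketing [3] and nearest neighbor mixing (NNM) [2] lead to the optimal heterogeneity floor under finite variance. Recent refinements include [7], [8]. Shi et al. [6] prove finite-variance lower bounds for linear-span methods that use a robust rule as a black box. Theorem 2 is a heavy-tailed counterpart that allows arbitrary messages and server computations. The closest work is [1], which also proves an in-expectation bound with $\delta$ in the rate, again using clipping and normalization.

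**Heavy-Tailed Noise in Optimization:** The exponent $\frac{h-1}{3h-2}$ is optimal without faults [5], [9]. It is attained by clipping [9], [10] or normalization [11], [12]. Plain SGD attains only $\frac{h-1}{2h}$ [13], which is the exponent we find at $s=0$. Medoids of mini-batches have been analyzed under noise symmetry or related structure [14]. Failures that require several large jumps also occur for clipped SGD [15].

**Robustness and Tails in Estimation:** The link between the breakdown point of an estimator and its tails is classical [16]. It underlies the geometric median of means [17], and estimators that resist contamination are known to resist heavy tails on independent samples [18], [19]. Heavy-tailed mean estimation from contaminated batches is treated in [20]. We take this principle from that literature. Our contribution is to make it sharp for a learning process driven by an adversary.

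## III. Preliminaries

### A. Federated Learning Setup

There are $n$ clients, and the honest ones form a set $\mathcal H$ with $|\mathcal H|\ge n-f$. Put $\delta=f/n$. The objective is $\mathcal L=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\mathcal L_i$ on $\mathbb R^d$.

In round $t$, client $i\in\mathcal H$ obtains one stochastic gradient $g_i(x;z_t^{(i)})$. Let $\mathcal F_t$ be the history through round $t$. The samples $z_t^{(i)}$ are independent of one another and of $\mathcal F_{t-1}$.

**Assumption 1** (Smoothness). $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(x_0)-\mathcal L^*\le\Delta$, where $\mathcal L^*=\inf\mathcal L$.

**Assumption 2** (Heterogeneity). For some $\gamma\in[1,2]$ and all $x$,
$$|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L(x)\|^\gamma\le H^\gamma .$$

**Assumption 3** (Heavy-Tailed Noise). For some $h\in(1,2]$, all $x$ and all $i\in\mathcal H$, we have $\mathbb Eg_i(x;z)=\nabla\mathcal L_i(x)$ and $\mathbb E\|g_i(x;z)-\nabla\mathcal L_i(x)\|^h\le\sigma^h$.

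The usual heterogeneity condition is $\gamma=2$. We measure performance by

$$\mathcal G_T=\Big(\frac1T\sum_{t=1}^T\|\nabla\mathcal L(x_{t-1})\|^2\Big)^{1/2},$$

which dominates the average gradient norm used in [1].

### B. Byzantine Fault Model

In round $t$, the adversary replaces the messages of a set $\mathcal B_t\supseteq[n]\setminus\mathcal H$ with $|\mathcal B_t|\le f$. It sees everything except future randomness. It cannot alter the memory of honest clients.

We call it *static* if $\mathcal B_t=[n]\setminus\mathcal H$ in every round, as in [1], and *mobile* in general. Our upper bounds cover both.

### C. Robust Aggregation Rules

Fix a budget $k$ with $1\vee f\le k<n/2$, and put

$$s=k-f,\qquad r=s+1,\qquad q=hr.$$

**Definition 1** (Robustness [2]). A rule $\mathtt{Agg}$ is $(k,\kappa)$-robust if, for all inputs $v_1,\dots,v_n$ and all $S$ of size $n-k$,
$$\|\mathtt{Agg}(v)-\bar v_S\|^2\le\frac\kappa{|S|}\sum_{i\in S}\|v_i-\bar v_S\|^2 .$$

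The rule $\mathtt{GMed}\circ\mathtt{NNM}_k$ replaces each $v_i$ by the average $y_i$ of its $n-k$ nearest inputs. It then returns a minimizer of $z\mapsto\sum_i\|z-y_i\|$.

### D. Probabilistic Tools

We use Ville's maximal inequality for nonnegative supermartingales and two further facts. First, the map $x\mapsto\|x\|^{h-2}x$ is $(h-1)$-Hölder with constant at most $2$. Hence every centered $X$ satisfies

$$\mathbb E\|x+X\|^h\le\|x\|^h+2\,\mathbb E\|X\|^h.\tag{2}$$

Second, let $M$ be a Hilbert-space martingale started at zero. Suppose that its increments have norm at most $a$ and that their conditional second moments sum to at most $b^2$. By [22, Theorem 3.4],

$$\Pr\big(\max_t\|M_t\|\ge x\big)\le2\big(eb^2/(xa)\big)^{x/a}.\tag{3}$$

## IV. Spare Slots Multiply the Tail Index

We measure a family of vectors by the interpolation norm

$$\|v\|_{(k)}=\min\{\|a\|_1+\sqrt k\,\|b\|_2:\ v=a+b\}.$$

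Restricting the family does not increase this norm. For $|I|\le k$ and $p\in[1,2]$,

$$\sum_{i\in I}\|v_i\|\le\|v\|_{(k)}\le2k^{1-1/p}\|v\|_p.\tag{4}$$

The first inequality is Cauchy–Schwarz. For the second, put into $a$ the entries with norm above $k^{-1/p}\|v\|_p$, and put the rest into $b$.

**Definition 2** (Tail Robustness). A rule is $(k,c_0)$-tail-robust if, for all inputs, all $S$ of size $n-k$ and all $o\in\mathbb R^d$,
$$\|\mathtt{Agg}(v)-\bar v_S\|\le\frac{c_0}n\,\|(v_i-o)_{i\in S}\|_{(k)} .$$

**Lemma 1** (Existing Rules Are Tail-Robust). The following rules are $(k,c_0)$-tail-robust:

- (a) $\mathtt{GMed}\circ\mathtt{NNM}_k$, with $c_0=8n/(n-2k)$;
- (b) every $(2k,\kappa)$-robust rule, if $k<n/4$, with $c_0=4+\sqrt{2\kappa n/k}$;
- (c) every $(k,\kappa)$-robust rule, with $c_0=\sqrt{2\kappa n}$.

*Proof.* Let $d_i=\|v_i-o\|$ and $R=\|(v_i-o)_{i\in S}\|_{(k)}$. By (4), any $k$ of the $d_i$, $i\in S$, sum to at most $R$. Their average over any subset of size at least $k$ is therefore at most $R/k$.

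(a) Let $i\in S$ have neighbor set $N_i$. The sets $N_i\setminus S$ and $S\setminus N_i$ have equal size, at most $k$. Every point of the first is at least as close to $v_i$ as every point of the second. Thus
$$\|y_i-\bar v_S\|\le\frac2{n-k}\sum_{j\in S\setminus N_i}\|v_j-v_i\|\le\frac{2(R+kd_i)}{n-k},$$
and so $\sum_{i\in S}\|y_i-\bar v_S\|\le4R$. For the geometric median $z$, the triangle inequality gives
$$0\ge\sum_{i=1}^n\big(\|z-y_i\|-\|\bar v_S-y_i\|\big)\ge(n-2k)\|z-\bar v_S\|-8R .$$

(b) Take a decomposition $a+b$ attaining $R$. Obtain $S'$ from $S$ by deleting the $k$ indices with the largest $\|a_i\|$. Then $\|a_{S'}\|_2\le\|a\|_1/\sqrt k$, so $\|d_{S'}\|_2\le R/\sqrt k$. Definition 1 gives $\|\mathtt{Agg}(v)-\bar v_{S'}\|\le R\sqrt{2\kappa/(nk)}$. Moreover,
$$\|\bar v_S-\bar v_{S'}\|\le\frac1{|S|}\sum_{i\in S\setminus S'}\|v_i-\bar v_{S'}\|\le\frac{2R}{|S|}\le\frac{4R}n .$$

(c) Apply Definition 1 and $\|d_S\|_2\le R$. □

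For a family $e=(e^{(i)})_{i\in\mathcal H}$, define its size after $s$ deletions by

$$\mathcal R(e)=\min_{|D|\le s}\Big\{\|e_{\mathcal H\setminus D}\|_{(k)}+\Big\|\sum_{i\in\mathcal H\setminus D}e^{(i)}\Big\|\Big\}.$$

This functional is homogeneous, and $\mathcal R(e+e')\le\mathcal R(e)+2\|e'\|_1$.

**Lemma 2** (Tail-Index Multiplication). Let $M_t^{(i)}=\sum_{j\le t}X_j^{(i)}$, $i\in\mathcal H$, be martingales over a finite horizon. Suppose that, given $\mathcal F_{t-1}$, the increments $X_t^{(i)}$ are independent across $i$ and have $h$-th moments bounded by constants $v_{t,i}$. If $\sum_{t,i}v_{t,i}\le V$, then for every $u\ge1$,
$$\Pr\Big(\max_t\mathcal R(M_t)>800\,u\,k^{1/h'}V^{1/h}\Big)\le u^{-q}.$$

*Proof.* Define $\tau$ by $r\tau^h=50u^hV$. Replace each increment $X$ by $X\mathbf 1\{\|X\|\le\tau\}$ minus its conditional mean. Let $\widetilde M^{(i)}$ be the resulting martingale, stopped when its norm first reaches $\tau$. Its increments are bounded by $2\tau$ and its norm by $3\tau$.

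Let $N_t^{(i)}$ count the $j\le t$ with $\|X_j^{(i)}\|>\tau$, and set
$$Y_t^{(i)}=N_t^{(i)}+\tau^{-h}\Big(\|\widetilde M_t^{(i)}\|^h+9\sum_{j>t}v_{j,i}\Big).$$
A modified increment has conditional $h$-th moment at most $4v_{t,i}$. By (2) and Markov's inequality, $Y^{(i)}$ is a nonnegative supermartingale.

Put $\vartheta=50u^h/9$. Concavity and conditional independence show that
$$\Pi_t=\prod_{i\in\mathcal H}\big(1+\vartheta\,(1\wedge Y_t^{(i)})\big)$$
is a supermartingale, with $\Pi_0\le\exp(9\vartheta V/\tau^h)=e^r$. For $y\in[0,1]$ we have $1+\vartheta y\ge(1+\vartheta)^y$. By Ville's inequality, except with probability $(e/\vartheta)^r\le u^{-q}/2$,

$$\sum_i(1\wedge Y_t^{(i)})<r\quad\text{for all }t.\tag{5}$$

Next, reveal the increments of $\sum_i\widetilde M^{(i)}$ one client at a time. Apply (3) with $a=2\tau$, $b^2=V\tau^{2-h}$ and $x=2r\tau$. Except with probability $2(e/(200u^h))^r\le u^{-q}/2$, we have $\|\sum_i\widetilde M_t^{(i)}\|\le2r\tau$ for all $t$.

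On both events, fix $t$ and take $D=\{i:Y_t^{(i)}\ge1\}$. By (5), $|D|\le s$ and $\sum_{i\notin D}\|\widetilde M_t^{(i)}\|^h\le r\tau^h$.

Clients outside $D$ have not been stopped and have had no large increment. For them, $M_t$ and $\widetilde M_t$ differ only by the centering terms, whose norms sum to at most $V\tau^{1-h}\le r\tau$. By (4) and $r\le2k$,
$$\mathcal R(M_t)\le\big(2k^{1/h'}r^{1/h}\tau+r\tau\big)+\big(2r\tau+3s\tau+r\tau\big)\le16k^{1/h'}r^{1/h}\tau .$$
Substituting $\tau$ completes the proof. □

## V. Robust Distributed Stochastic Heavy Ball without Clipping or Normalization

### A. Algorithm Design

We analyze the algorithm of [2] as it stands. Only its budget may differ from the usual choice $k=f$.

> **Algorithm 1: Robust D-SHB**
>
> **Input:** model $x_0$, step size $\eta>0$, $\alpha\in(0,1]$, $\beta=1-\alpha$, momenta $m_0^{(i)}=0$.
>
> For $t=1,\dots,T$:
> 1. The server broadcasts $x_{t-1}$.
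> 2. Each honest client sends $m_t^{(i)}=\beta m_{t-1}^{(i)}+\alpha g_i(x_{t-1};z_t^{(i)})$.
> 3. The server aggregates the received messages into $\widehat m_t$ and sets $x_t=x_{t-1}-\eta\widehat m_t$.

### B. Theoretical Results and Analysis

In this subsection and in Section VI-A, Assumptions 1–3 hold and the rule is $(k,c_0)$-tail-robust. Constants depend only on $h$ and $c_0$.

Write $\nabla_t=\nabla\mathcal L(x_{t-1})$. Define the noiseless momentum and the accumulated noise by
$$\mu_t=\alpha\sum_{j\le t}\beta^{t-j}\nabla_j,\qquad e_t^{(i)}=\alpha\sum_{j\le t}\beta^{t-j}\big(g_i(x_{j-1};z_j^{(i)})-\nabla\mathcal L_i(x_{j-1})\big).$$
The aggregation error, heterogeneity floor and noise scale are
$$E_t=\|\widehat m_t-\mu_t\|,\qquad\mathcal E=(k/n)^{1-1/\gamma}H,\qquad\varsigma=\sigma(\alpha k/n)^{1/h'}.$$

**Lemma 3** (Aggregation Error). Surely, $E_t\le(c_0+2)(2\mathcal E+\mathcal R(e_t)/n)$. Moreover, for every $t_1$ and $u\ge1$,

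$$\Pr\Big(\max_{t\le t_1}\beta^{t_1-t}\mathcal R(e_t)>800\,n\varsigma u\Big)\le u^{-q}.\tag{6}$$

*Proof.* Write $m_t^{(i)}=\mu_t+\zeta^{(i)}+e_t^{(i)}$. Then $\sum_{i\in\mathcal H}\zeta^{(i)}=0$. Assumption 2 and (4) give $\|\zeta\|_{(k)}\le2n\mathcal E$.

Let $D$ attain $\mathcal R(e_t)$. Since $f+s=k$, there is a set $S\subseteq\mathcal H\setminus(D\cup\mathcal B_t)$ of size $n-k$. It omits at most $k$ honest clients. By (4),
$$\Big\|\sum_{i\in S}(m_t^{(i)}-\mu_t)\Big\|\le\|\zeta\|_{(k)}+\mathcal R(e_t).$$
The same quantity bounds $\|(m_t^{(i)}-\mu_t)_{i\in S}\|_{(k)}$. Definition 2 with $o=\mu_t$ gives the first claim.

For (6), apply Lemma 2 to the martingales $\beta^{t_1-t}e_t^{(i)}$, $t\le t_1$, with $V=n\sigma^h\alpha^{h-1}$. □

**Lemma 4** (Descent Bound). Fix $N\le T$ and take sequence norms over $t\le N$. Surely,

$$\frac{\mathcal L(x_N)-\mathcal L^*}\eta\le\frac\Delta\eta-\sum_{t\le N}\langle\nabla_t,\widehat m_t\rangle+\frac{L\eta}2\|\widehat m\|_2^2,\tag{7}$$

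$$\|\mu-\nabla\|_2\le\sqrt{2L\Delta/\alpha}+(L\eta/\alpha)\|\widehat m\|_2.\tag{8}$$

If $\eta=\alpha/(3L)$, then $\|\nabla\|_2^2\le12L\Delta/\alpha+3\|E\|_2^2$.

*Proof.* Summing the smoothness inequality gives (7). For (8), note that $\mu_1-\nabla_1=-\beta\nabla_1$ and $\|\nabla_1\|^2\le2L\Delta$. For $t\ge2$,
$$\|\mu_t-\nabla_t\|\le\beta\|\mu_{t-1}-\nabla_{t-1}\|+L\eta\|\widehat m_{t-1}\| .$$
Unroll this recursion and apply Young's convolution inequality.

Finally, (7) implies
$$\|\nabla\|_2^2\le2\Delta/\eta+\|\widehat m-\nabla\|_2^2-(1-L\eta)\|\widehat m\|_2^2 .$$
For $\eta=\alpha/(3L)$, (8) bounds the middle term by $6L\Delta/\alpha+\|\widehat m\|_2^2/3+3\|E\|_2^2$. □

**Theorem 1** (Convergence with a Spare Slot). Suppose that Assumptions 1–3 hold, the rule is $(k,c_0)$-tail-robust, and $s\ge1$. Set
$$\alpha=1\wedge\frac nk\Big(\frac{kL\Delta}{n\sigma^2T}\Big)^{\frac h{3h-2}},\qquad\eta=\frac\alpha{3L}.$$
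For every mobile adversary and every $\omega\in(0,1)$, with probability at least $1-\omega$,
$$\mathcal G_T\le C\Big[\sqrt{\frac{L\Delta}T}+\omega^{-\frac2{s+3}}\,\sigma\Big(\frac{kL\Delta}{n\sigma^2T}\Big)^{\frac{h-1}{3h-2}}+\Big(\frac kn\Big)^{1-1/\gamma}H\Big].$$
The same bound without the factor in $\omega$ holds for $(\mathbb E\mathcal G_T^2)^{1/2}$.

*Proof.* Let $U_t=\mathcal R(e_t)/(800n\varsigma)$ and $U=(T^{-1}\sum_tU_t^2)^{1/2}$. Lemmas 3 and 4 give
$$\mathcal G_T\le C\big(\sqrt{L\Delta/(\alpha T)}+\mathcal E+\varsigma U\big).$$

Since $q\ge2h>2$, the exponent $q_1=(q+2)/2$ lies in $(2,q)$. Integrating (6) gives $\mathbb EU_t^{q_1}\le q/(q-q_1)\le2h'$. By Jensen's inequality, $\mathbb EU^{q_1}\le2h'$.

Thus $\mathbb EU^2\le C$, and $U\le C\omega^{-1/q_1}$ with probability $1-\omega$. It remains to note that $q_1\ge(s+3)/2$ and to substitute $\alpha$. □

**Remark 1** (Choice of Rule). For $\mathtt{GMed}\circ\mathtt{NNM}_{f+1}$, the constant $c_0$ is bounded whenever $k/n$ stays away from $1/2$. By Lemma 1(b), any rule with $\kappa=O(f/n)$ gives the same rate at budget $2f+2<n/2$. By Lemma 1(c), *every* robust rule with one spare slot gives the same exponent of $T$.

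### C. Minimax Optimality

For a target accuracy $\epsilon$, put

$$K=\frac{L\Delta}{\epsilon^2},\qquad T_\star=K\Big(1+\frac kn\Big(\frac\sigma\epsilon\Big)^{h'}\Big).$$

By Theorem 1, after $T_\star$ rounds a uniformly chosen iterate has gradient norm $O(\epsilon+\mathcal E)$ with probability $3/4$.

A *protocol* is any randomized procedure in which the server assigns each client one query point per round. Clients may send arbitrary functions of their histories, and the server may process them in any way.

**Theorem 2** (Lower Bound for All Protocols). Let $K$ exceed an absolute constant. Suppose that a $T$-round protocol outputs $\hat x$ with $\|\nabla\mathcal L(\hat x)\|\le\epsilon$ with probability $3/4$. Suppose that it does so in every dimension, on every instance satisfying Assumptions 1–3, and against every mobile adversary. Then, for some $c=c(h)$,
$$T\ge cK\Big(1+\frac{f+1}n\Big(\frac\sigma\epsilon\Big)^{h'}\Big).$$
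If $f\ge1$, then also $\epsilon>\frac16(f/n)^{1-1/\gamma}H$. For static adversaries, both conclusions hold with $f+1$ replaced by $1$ in the first.

*Proof.* We use a chain whose links are revealed by rare samples, following the idea of [9], [21].

*The objective.* Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb R^D$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $y=(y_1,\dots,y_N)$, put $\Gamma_0=1$ and $\Gamma_j=\chi(\|y_j-v_j\|)$. Define
$$F_J(y)=\frac{\|y\|^2}{16}-\sum_{j\le J\wedge N}\Gamma_{j-1}\,e^{-\|y_j-v_j\|^2/2},\qquad F=F_N .$$
Then $F(0)-\inf F\le N$. The Hessian is block tridiagonal with bounded blocks. An absolute constant $C_1$ therefore bounds both $\|\nabla^2F\|$ and $\|\nabla F_{J+1}-\nabla F_J\|$.

Suppose that $\|y_N-v_N\|>1/4$, and take the first $j$ with $\rho=\|y_j-v_j\|>1/4$. We have $\Gamma_{j-1}=1$ and $\chi'\le0$. The component of $\nabla_{y_j}F$ along $y_j-v_j$ is thus at least
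$$(\rho-1)/8+\rho e^{-\rho^2/2}\ge1/8 .$$

*The oracle.* Let $J(y)$ be the largest $j$ with $\|y_j-v_j\|<1/2$, or $0$ if there is none. Then $\nabla F(y)=\nabla F_{J(y)+1}(y)$. All $n$ clients are honest and use the unbiased oracle
$$\nabla F_J(y)+\frac\xi p\big(\nabla F_{J+1}(y)-\nabla F_J(y)\big),\qquad J=J(y),\quad\xi\sim\mathrm{Bernoulli}(p).$$
Its noise has $L^h$ norm at most $2C_1p^{-1/h'}$, and it vanishes if $p=1$.

*The attack.* Divide the rounds into phases. A phase ends in the round in which its count of draws $\xi=1$ reaches $f+1$. In that round, the adversary is idle.

In each earlier round of the phase, at most $f$ clients have made such a draw. The adversary replaces their messages by those they would have sent had their draws in this phase been zero.

Consider a modified run in which the oracle of phase $j$ computes $J$ using only indices below $j$. Condition on all the $\xi$. By induction, the queries of phase $j$ in this run are independent of $v_j,\dots,v_N$. If fewer than $N$ phases are completed, the output is independent of $v_N$.

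A ball of radius $1/2$ covers a fraction of the sphere that tends to zero as $D\to\infty$. By a union bound, the modified and true runs coincide with probability $1-o(1)$. Except with probability $o(1)$, the output then has $\|\nabla F\|\ge1/8$ unless $N$ phases are completed.

Completing $N$ phases takes $N$ rounds and $N(f+1)$ nonzero draws. If $T<N$ or $nTp\le N(f+1)/2$, this has probability at most $1/2$. In that case, for large $D$, some fixed choice of the $v_j$ has success probability below $3/4$.

*Scaling.* Use $\mathcal L(x)=16\epsilon\lambda F(x/\lambda)$ and $x_0=0$, with
$$\lambda=16C_1\epsilon/L,\qquad N=\lfloor K/(256C_1)\rfloor,\qquad p=1\wedge(32C_1\epsilon/\sigma)^{h'}.$$
The assumptions hold, and the gradient bound becomes $2\epsilon$. This proves the first claim. Running the argument with $f=0$ gives its static version.

*The floor.* As in [3], give $f$ clients the noiseless loss $Lx^2/2-3\epsilon(n/f)x$, and give the others $Lx^2/2$. The transcript is the same whether those $f$ clients are honest or Byzantine. The two objective gradients differ everywhere by $3\epsilon$, so no output serves both. Both instances are admissible if $6\epsilon(n/f)^{1-1/\gamma}\le H$. □

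**Remark 2** (What Is Optimal). Let $f\ge1$ and let $(f+1)/n$ be bounded away from $1/2$. Against mobile adversaries, Algorithm 1 with $\mathtt{GMed}\circ\mathtt{NNM}_{f+1}$ matches both bounds up to constants. Against static adversaries, it matches the floor and is within a factor $O(f)$ of the bound on $T$. We do not claim that this factor is necessary.

## VI. Further Discussions and Extensions

### A. The Price of Confidence

Theorem 1 pays a fixed power of $1/\omega$. A finer analysis shows that a constant number of spare slots already makes failure polynomially unlikely in $\epsilon$. It also covers $s=0$.

**Theorem 3** (Convergence at Every Confidence Level). Suppose that Assumptions 1–3 hold and that the rule is $(k,c_0)$-tail-robust, with $s\ge0$. Let $\epsilon\ge\mathcal E$, $K\ge1$, $\omega\le1/2$ and $\Lambda=4\log(nT/\omega)$. Set $\alpha=\frac12\wedge\frac nk(\epsilon/\sigma)^{h'}$ and $\eta=\Delta/(T\epsilon^2)$. If

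$$T\ge C\Lambda^{2h'}\,T_\star\max\Big\{1,\big(K^{1-q/2}/\omega\big)^{\frac1{q-1}}\Big\},\tag{9}$$

then, against every mobile adversary and with probability at least $1-\omega$, both $\mathcal G_T\le C\epsilon$ and $\max_t\mathcal L(x_t)\le\mathcal L^*+C\Delta$.

*Proof.* Put
$$w=\lceil\Lambda/\alpha\rceil,\qquad W=L\eta w=wK/T,\qquad B=(12\alpha T/\omega)^{1/q},\qquad Z=\epsilon\sqrt T .$$
Let $\theta=K/(\alpha T)\le2T_\star/T$. Then $\theta\le W\le2\Lambda\theta$ and $\theta B=\theta^{1-1/q}(12K/\omega)^{1/q}$. Since $1-1/q\ge1/h'$, condition (9) with a large constant gives

$$\Lambda W\le1/48,\qquad\Lambda WB\le2\sqrt K.\tag{10}$$

Note also that $\varsigma\le\epsilon$ and $w\le T$.

*Step 1: Bounding the errors.* Write $e_t=e'_t+\beta^we_{t-w}$, with $e_j=0$ for $j\le0$. Thus $e'_t$ contains only the last $w$ samples. Put $U_t=1\vee\mathcal R(e'_t)/(800n\epsilon)$. Lemma 2 gives
$$\Pr(U_t>u\mid\mathcal F_{t-w})\le u^{-q}\quad(u\ge1),$$
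where $\mathcal F_j=\mathcal F_0$ for $j\le0$.

By (2), $\mathbb E\|e_j\|_1\le2n^2\epsilon$. Hence $\beta^w\|e_{t-w}\|_1\le n\epsilon$ for all $t$, except with probability $2nTe^{-\Lambda}\le\omega/4$.

Cover the horizon by at most $3\alpha T$ blocks of length at most $1/\alpha$. Apply (6) at the end of each block, using $\beta^{-1/\alpha}\le4$. This gives $\max_t\mathcal R(e_t)\le3200n\epsilon B$, except with probability $\omega/4$. On both events, Lemma 3 yields
$$E_t\le C\epsilon\bar U_t,\qquad\bar U_t=U_t\wedge B .$$

*Step 2: Summing the errors.* Let $Y_t\in[0,b]$ be adapted. Since $e^y\le1+2y$ on $[0,1]$, the exponential of $\sum(Y_t-2\mathbb E[Y_t\mid\mathcal F_{t-w}])/b$ is a supermartingale along each residue class modulo $w$. Except with probability $we^{-\Lambda}\le\omega/4$, therefore,
$$\sum_{t\le N}Y_t\le2\sum_{t\le N}\mathbb E[Y_t\mid\mathcal F_{t-w}]+wb\Lambda\quad\text{for all }N\le T.$$

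Given $\mathcal F_{t-w}$, the mean of $\bar U_t$ is at most $h'$, and its second moment is at most $\Lambda(1+B^{2-q})$. Also $TB^{-q}\le w$.

Let $\widetilde\nabla_t=\nabla_{(t-w)\vee1}$ and $G=C_2\epsilon\sqrt K$, where $C_2\ge2$ is chosen below. Two applications of the last display give, for all $N$,

$$\sum_{t\le N}\bar U_t^2\le3\Lambda(T+wB^2),\qquad\sum_{t\le N}(\|\widetilde\nabla_t\|\wedge G)\bar U_t\le2h'\sum_{t\le N}\|\widetilde\nabla_t\|+w\Lambda GB.\tag{11}$$

*Step 3: Descent.* Take sequence norms over $t\le N$. Smoothness gives $\|\nabla-\widetilde\nabla\|_2\le W\|\widehat m\|_2$. By (8), $\|\mu-\nabla\|_2\le Z+W\|\widehat m\|_2$, and hence $\|\widehat m\|_2\le2(\|\nabla\|_2+Z+\|E\|_2)$. It follows that
$$-\sum_{t\le N}\langle\nabla_t,\widehat m_t\rangle\le-\|\nabla\|_2^2+Z\|\nabla\|_2+W\|\widehat m\|_2(\|\nabla\|_2+\|E\|_2)+\sum_{t\le N}\|\widetilde\nabla_t\|E_t .$$
Insert this into (7), using $\Delta/\eta=Z^2$ and $L\eta\le W\le1/48$:
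$$\frac{\mathcal L(x_N)-\mathcal L^*}\eta+\frac12\|\nabla\|_2^2\le3Z^2+12W\|E\|_2^2+\sum_{t\le N}\|\widetilde\nabla_t\|E_t .$$

By (10) and (11), $W\|E\|_2^2\le CZ^2$. Suppose inductively that $\|\nabla_t\|\le G$ for $t\le N$, which holds for $N=1$. Since $\|\widetilde\nabla\|_2\le\|\nabla\|_2+Z$, the same two displays bound the last sum by $CZ(\|\nabla\|_2+Z)+CC_2Z^2$. Therefore
$$\frac{\mathcal L(x_N)-\mathcal L^*}\eta+\frac14\|\nabla\|_2^2\le C(1+C_2)Z^2,$$
with $C$ independent of $C_2$. This implies $\|\nabla_{N+1}\|^2\le2C(1+C_2)L\Delta$, which is at most $G^2$ for large $C_2$. The induction closes, and both claims follow. □

### B. Tightness, and Necessity of the Spare Slot

Call a rule *averaging* if, on scalar inputs, its output is never below the smallest average of $n-k$ inputs. This holds for the trimmed mean. It also holds for $\mathtt{NNM}_k$ followed by the geometric median, Krum, the coordinate-wise median or the trimmed mean.

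**Theorem 4** (Matching Lower Bound for Algorithm 1). Let the rule be $(k,\kappa)$-robust, and suppose either that it is averaging or that $n=2f+1$. There is $c=c(n,h,\kappa)>0$ with the following property. Let $K\ge1/c$, $\epsilon\le c\sigma$ and $\omega\le c$. Suppose that some constant pair $(\eta,\alpha)$ achieves $\mathcal G_T\le\epsilon$ with probability $1-\omega$, on all instances with $H=0$ and against all static adversaries. Then
$$T\ge c\,T_\star\max\Big\{1,\big(K^{1-q/2}/\omega\big)^{\frac1{q-1}}\Big\}.$$

*Proof.* Rescale so that $L=1$, and put $p=(\epsilon/\sigma)^{h'}$. Theorem 2, applied to a uniformly chosen iterate at accuracy $3\epsilon$, gives

$$T\ge cK/p.\tag{12}$$

This proves the first part of the bound. All remaining instances are scalar.

*Step 1: The dynamics cannot be slow.* We show that $1/\eta$ and $1/\alpha$ are at most $CT/K$. Without noise, a robust rule returns the common honest momentum.

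First take the Huber loss with derivative $(-2\epsilon)\vee(x\wedge2\epsilon)$, and $x_0=\Delta/(2\epsilon)$. Each step has length at most $2\eta\epsilon$. If $\eta\le K/(8T)$, the gradient stays equal to $2\epsilon$, a contradiction.

For $\alpha$, only the case $\alpha<\eta\wedge\frac12$ remains. Take $\mathcal L=x^2/2$ and $x_{-1}=x_0=\sqrt{2\Delta}$. The sequence $y_t=\beta^{-t/2}x_t$ satisfies
$$y_{t+1}+y_{t-1}=2ay_t,\qquad a=\frac{1+\beta-\alpha\eta}{2\sqrt\beta}\le1 .$$
If $a=\cos\phi$, then $y_0+y_{2t}=2\cos(t\phi)y_t$. If $a<-1$, then $|y_t|$ is nondecreasing. In both cases $y_0^2\le5(y_t^2+y_{2t}^2)$.

Summing over $0\le2t<T\wedge\alpha^{-1}$ gives $(T\wedge\alpha^{-1})\Delta\le40T\epsilon^2$. Hence $1/\alpha\le40T/K$.

Since $K$ is large, we can fix an integer $\ell$ of order $T/K$ with $\eta^{-1}\vee\alpha^{-1}\le\ell\le T/10$.

*Step 2: The attack.* Let $x_0=0$, and give the $n-f$ honest clients the stochastic gradient $x+M\xi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$. The true gradient is $x+M\pi$. The instance is admissible if $2M\pi^{1/h}\le\sigma$ and $M\pi\le10\epsilon$.

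The honest momenta are $\nu_t+a_t^{(i)}$, where
$$\nu_t=\alpha\sum_{j\le t}\beta^{t-j}x_{j-1},\qquad a_t^{(i)}=M\alpha\sum_{j\le t}\beta^{t-j}\xi_j^{(i)}\ge0 .$$
The Byzantine clients copy the largest honest message, a variant of the mimic attack of [3].

Write $\widehat m_t=\nu_t+A_t$, and let $a_t^*$ be the $r$-th largest of the $a_t^{(i)}$. Then

$$a_t^*/n\le A_t\le(1+\sqrt\kappa)\,a_t^*.\tag{13}$$

The upper bound is Definition 1 applied to the $n-k$ smallest honest messages. For the lower bound, any $n-k$ inputs include one that is at least $\nu_t+a_t^*$, and the averaging property applies. If instead $n=2f+1$, then $r=1$ and $n-f$ inputs equal the largest message, so Definition 1 forces that output.

*Step 3: If $s\ge1$, then $\alpha\le Cp$.* Choose $\pi=(20\epsilon/\sigma)^{h'}$ and $M=10\epsilon/\pi$. The minimum is subadditive in each nonnegative argument. For any two honest clients $i\ne i'$, this gives
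$$\mathbb E\big[a_t^{(i)}\wedge a_t^{(i')}\big]\le M\alpha\pi^2\sum_{j,l\ge0}\beta^{j\vee l}\le20\epsilon\pi/\alpha .$$
Suppose that $\alpha>Cp$ for a large $C$. Since $r\ge2$, (13) gives $\sum_tA_t\le\epsilon T$ with probability at least $1/2$. Some outcome therefore has both this property and $\mathcal G_T\le\epsilon$.

On that outcome, $\sum_{t<T}|x_t+10\epsilon|\le\epsilon T$, and $x_{t_1}<0$ for some $t_1\in[T/2,T)$. However,
$$-\frac{x_{t_1}}\eta=\sum_{j\le t_1}(1-\beta^{t_1-j+1})x_{j-1}+\sum_{t\le t_1}A_t\le-10\epsilon\,(t_1-\alpha^{-1})+2\epsilon T<0,$$
a contradiction.

*Step 4: Nearly simultaneous spikes at $r$ clients cause failure.* Now choose $M=C_3\epsilon\sqrt{T\ell}$ and $\pi=(\sigma/(2M))^h$. Take $C_3>72n$ large enough that $M\ge\epsilon/p$, which (12) permits. Then $M\pi\le\epsilon$ and $\pi\le1$.

On a successful run, $\|\nu\|_2\le\|x\|_2\le2\epsilon\sqrt T$, where $x=(x_t)_{t<T}$. Fix $t_0\in[\ell,T-3\ell-1]$. Choose $t_1\in(t_0-\ell,t_0]$ and $t_2\in[t_0+2\ell,t_0+3\ell)$ at which $|x_t|\le\|x\|_2/\sqrt\ell$. Since $A_t\ge0$,

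$$\sum_{t=t_0+1}^{t_0+2\ell}A_t\le\frac{x_{t_1}-x_{t_2}}\eta-\sum_{t=t_1+1}^{t_2}\nu_t\le8\epsilon\sqrt{T\ell}.\tag{14}$$

Put $b=\lfloor1/\alpha\rfloor$. Suppose that each of $r$ fixed honest clients draws $\xi=1$ in $(t_0,t_0+b]$. Then $a_t^*\ge M\alpha\beta^{t-t_0-1}$ for $t\ge t_0+b$. By (13), the left side of (14) is at least
$$M\beta^{b-1}(1-\beta^b)/n\ge M/(9n)>8\epsilon\sqrt{T\ell},$$
so the run fails.

There are at least $T/(2b)$ disjoint windows of this kind. Each contains such a coincidence independently, with probability at least $((1\wedge b\pi)/2)^r$. Since $\omega$ is small, we must have $b\pi<1$ and
$$\omega\ge cTb^{r-1}\pi^r\ge cTp^{1-r}\pi^r .$$
The last inequality uses Step 3 when $r\ge2$.

Write $T=QK/p$. Since $M\le C\epsilon T/\sqrt K$, we have $\pi\ge cp(Q\sqrt K)^{-h}$. Hence $\omega\ge cQ^{1-q}K^{1-q/2}$. Solving for $Q$ completes the proof. □

**Remark 3** (When Aggregation Alone Suffices). Fix $n,h,L,\Delta,\sigma$ and an averaging robust rule. Lemma 1(c) and Theorems 3 and 4 show that, for small $\omega$ and small $\epsilon\ge C\mathcal E$, the best constant tuning has round complexity
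$$\widetilde\Theta\Big(\epsilon^{-\frac{3h-2}{h-1}}\max\Big\{1,\big(\epsilon^{q-2}/\omega\big)^{\frac1{q-1}}\Big\}\Big),\qquad q=h(s+1).$$
At $s=0$, this is $\widetilde\Theta(\epsilon^{-2h/(h-1)}\omega^{-1/(h-1)})$. The Byzantine clients use up the whole budget, and honest outliers pass through. This makes precise one form of the brittleness reported in [1]. When $n=2f+1$, no robust rule avoids it.

One spare slot gives the optimal exponent down to $\omega\approx\epsilon^{2h-2}$. Each further slot lowers that threshold by a factor of order $\epsilon^h$. Below the threshold, the logarithmic dependence on $1/\omega$ in [1] is a real advantage.

### C. Clients with Different Tail Indices

Suppose that $f_0$ honest clients violate Assumption 3. The mobile model lets us regard their messages as corrupted and their noise as zero, while keeping their losses in $\mathcal L$. Theorems 1 and 3 then hold with $f+f_0$ in place of $f$. The rate is thus governed by the remaining clients, and the server need not know which clients they are.

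## VII. Conclusions

A robust aggregation rule with $s$ unused slots multiplies the tail index of independently sampled noise by $s+1$. For $f\ge1$ and a budget fraction bounded away from one half, a single slot makes the standard robust heavy-ball method minimax optimal against mobile adversaries, among protocols with server-chosen queries. Further slots buy confidence at a rate that we determine up to logarithms for fixed $n$.

Theorem 4 concerns constant tuning and the root-mean-square gradient norm. We have not proved it for varying step sizes or weaker stationarity criteria. Our tuning also uses $h$, $\sigma$, $L$ and $\Delta$, although the aggregation rule uses none of them.
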